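\documentclass[11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[margin=2.3cm]{geometry}
\newcommand*{\IP}{\mathbb{P}}
\newcommand*{\IE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\journal{}

\begin{document}

\begin{frontmatter}

\title{A short proof of the optimal life-cycle strategy under age-dependent risk preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we give a short proof of the main theorem of Lichtenstern, Shevchenko and Zagst (2019). The theorem describes optimal consumption and investment in a Black-Scholes market for an investor with age-dependent HARA utility, deterministic income, and floors on consumption and terminal wealth. Risk aversion is continuous in age, and initial wealth exceeds the cost of the floors net of income. We open one constant-mix account for every payment date and fix the deposits by one scalar equation. The sum of the accounts is feasible because the wealth equation is linear, and it is optimal by the classical tangent inequality. The proof needs no martingale representation, no conditional valuation of future consumption, no Hamilton-Jacobi-Bellman equation and no derivative of a value function. It also solves the separate consumption and terminal wealth problems and gives the optimal division of capital between them. Investments are measured in amounts of money, since optimal wealth can pass through zero.
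\end{abstract}

\begin{keyword}
Life-cycle consumption and investment \sep age-dependent risk aversion \sep HARA utility \sep constant-mix strategy
\end{keyword}

\end{frontmatter}

\section{Introduction}

A pension saver has to pay for her living expenses up to retirement and for a lump sum at retirement, and her attitude to risk need not be the same for all these payments. In the models of \citet{Merton1969,Merton1971} with constant relative risk aversion, one portfolio suits every payment date. Once risk aversion depends on age, each date calls for a different portfolio, and the optimal policy has to combine them.

\citet{Steffensen2011} solves such a problem for consumption alone with the Hamilton-Jacobi-Bellman (HJB) equation, and \citet{Aase2017} treats it by the martingale method. \citet{LSZ2019} add terminal wealth, income and floors through utility functions with hyperbolic absolute risk aversion (HARA). Their main result, Theorem~11 of the arXiv version, gives the optimal controls and wealth explicitly. Following the separation approach of \citet{KS1998} and \citet{LN2006}, they solve a consumption problem and a terminal wealth problem, differentiate both value functions twice, and then optimize the division of capital. The shortest established route that we know is the martingale method with a single multiplier, due to \citet{KLS1987} and \citet{CH1989}. It determines the optimal payments first and recovers the portfolio from their conditional value. For constant risk aversion and an infinite horizon, \citet{HHJ2021} give a short verification based on the value function.

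Closest to our argument are the following works. From \citet{KLS1987} and \citet{CH1989} we take the test for optimality, namely the budget inequality combined with the tangent inequality for a concave function. \citet{Wachter2002} expresses the portfolio of a consuming investor as a weighted average over horizons, by analogy with a coupon bond. \citet{BW2020} allocate initial wealth explicitly to the individual payments of a variable annuity, under constant relative risk aversion. As far as we recall, a division of capital over dates also guides the derivation in \citet{Steffensen2011}. We therefore claim neither the optimality test nor the idea of one account per date as new.

Our contribution is to use these accounts as the proof. We write down the strategy first, as a sum of geometric Brownian motions. Its wealth and its portfolio are then known from the outset, so the step that recovers a portfolio from given payments disappears. Terminal wealth is one more account, and one inequality covers the full problem, both sub-problems and the division of capital. We obtain the whole theorem under its original assumptions on the market and the preferences. One convention has to be changed: the control is the amount invested, not the fraction of wealth. This admits more competing strategies, and Remark~\ref{rem:fractions} shows that some such change is unavoidable when wealth can become negative.

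Section~\ref{sec:model} sets up the problem. Section~\ref{sec:solution} constructs the strategy and states the theorem, Section~\ref{sec:comparison} compares the proof with the earlier ones, and Section~\ref{sec:conclusion} concludes. All proofs are in \ref{app:proofs}.

\section{The market model and the consumption-investment problem}
\label{sec:model}

Let $W$ be an $N$-dimensional Brownian motion on $[0,T]$ with its augmented filtration. The market has a constant interest rate $r$ and $N$ risky assets with constant drift $\mu\neq r\mathbf 1$ and constant invertible volatility matrix $\sigma$. Put
\[
\gamma=\sigma^{-1}(\mu-r\mathbf 1),\qquad
\eta=(\sigma\sigma')^{-1}(\mu-r\mathbf 1),\qquad
Z(t)=e^{-(r+\frac12\|\gamma\|^2)t-\gamma'W(t)} .
\]
Thus $\eta'\sigma=\gamma'$, and the pricing kernel $Z$ satisfies $dZ=-Z(r\,dt+\gamma'dW)$ and $\IE[Z(t)]=e^{-rt}$.

The income rate $y$ and the consumption floor $\bar c$ are deterministic, non-negative and integrable, and $F\ge0$ is the terminal floor. A strategy $(\theta,c)$ consists of the amounts $\theta(t)\in\mathbb R^N$ held in the risky assets and a consumption rate $c(t)\ge0$. Both are progressively measurable, with $\int_0^T(\|\theta\|^2+c)\,dt<\infty$ a.s. Strategies that agree $\IP\otimes dt$-a.e.\ are identified. Wealth follows
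\begin{equation}\label{eq:wealth}
dV=(rV-c+y)\,dt+\theta'\sigma(\gamma\,dt+dW).
\end{equation}
Where $V\ne0$, the relative portfolio is $\hat\pi=\theta/V$. The utility functions are
\[
U_1(t,c)=e^{-\beta t}a(t)\frac{1-b(t)}{b(t)}\Big(\frac{c-\bar c(t)}{1-b(t)}\Big)^{b(t)},\qquad
U_2(v)=e^{-\beta T}\hat a\,\frac{1-\hat b}{\hat b}\Big(\frac{v-F}{1-\hat b}\Big)^{\hat b}.
\]
Here $\beta\ge0$, $\hat a>0$, $\hat b\in(-\infty,1)\setminus\{0\}$, and $b:[0,T]\to(-\infty,1)\setminus\{0\}$ is continuous. The weight $a>0$ is measurable with $\int_0^Ta(t)^{1/(1-b(t))}dt<\infty$, which holds in particular if $a$ is continuous.

Let $H(t)=\int_t^Te^{-r(s-t)}y(s)\,ds$. A strategy is \emph{admissible} if $V+H\ge0$ on $[0,T]$, $c>\bar c$, $V(T)>F$ and $\IE\int_0^T|U_1(t,c(t))|\,dt<\infty$. We consider three problems.
\begin{itemize}
\item \emph{Problem 0}, the full problem: maximize $J_0=\IE[\int_0^TU_1(t,c(t))\,dt+U_2(V(T))]$.
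\item \emph{Problem 1}: maximize $J_1=\IE\int_0^TU_1(t,c(t))\,dt$, with the condition $V(T)>F$ omitted.
\item \emph{Problem 2}: maximize $J_2=\IE[U_2(V(T))]$, with $y=H=0$ and with the conditions involving $\bar c$ and $U_1$ omitted.
\end{itemize}
The value of Problem $i$ for initial capital $v$ is $\mathcal V_i(v)$, with $\sup\emptyset=-\infty$. The net costs of the floors are
\[
F_1(t)=\int_t^Te^{-r(s-t)}(\bar c(s)-y(s))\,ds,\qquad F_2(t)=e^{-r(T-t)}F,\qquad F_0=F_1+F_2 .
\]
We assume that the initial wealth in the full problem satisfies $v_0>F_0(0)$.

\section{Solution: Superposition technique}
\label{sec:solution}

We treat terminal wealth as the payment due at date $T$. Put $(a_s,b_s)=(a(s),b(s))$ for $s<T$ and $(a_T,b_T)=(\hat a,\hat b)$, and define
\[
m_s=\frac1{1-b_s},\qquad \rho_s=r+\tfrac12m_s\|\gamma\|^2,\qquad \kappa_s=(1-m_s)\rho_s=-m_sb_s\rho_s .
\]
The functions $m_s$ and $|b_s|$ are bounded and bounded away from zero. The \emph{surplus} of a strategy is $\xi_s=c(s)-\bar c(s)$ for $s<T$ and $\xi_T=V(T)-F$. Let $\nu_1$ be Lebesgue measure on $[0,T)$, $\nu_2$ the unit mass at $T$, and $\nu_0=\nu_1+\nu_2$. All three objectives then take the form
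\[
J_i=\IE\int u_s(\xi_s)\,\nu_i(ds),\qquad u_s(x)=e^{-\beta s}a_s\frac{(m_sx)^{b_s}}{m_sb_s}.
\]
Each $u_s$ is strictly concave on $(0,\infty)$, with $u_s'(x)=e^{-\beta s}a_s(m_sx)^{-1/m_s}$ and $u_s(x)=xu_s'(x)/b_s$.

\subsection{The account for a single date}

Fix $\lambda>0$. The deposit in the account for date $s$, and the value of that account at time $t$, are
\begin{equation}\label{eq:account}
w_s(\lambda)=(1-b_s)\Big(\frac{\lambda e^{(\beta-b_s\rho_s)s}}{a_s}\Big)^{-m_s},\qquad
X_s(t)=w_s(\lambda)\,e^{\kappa_st}Z(t)^{-m_s}.
\end{equation}
By the assumption on $a$, the deposits are integrable in $s$.

\begin{lemma}\label{lem:account}
For all $s,t\in[0,T]$,
\begin{align}
dX_s(t)&=X_s(t)\big(r\,dt+m_s\gamma'(\gamma\,dt+dW(t))\big),\label{eq:a}\\
\IE[Z(t)X_s(t)]&=w_s(\lambda),\label{eq:b}\\
u_s'(X_s(s))&=\lambda Z(s).\label{eq:c}
\end{align}
\end{lemma}

Equation \eqref{eq:a} says that the account is the constant-mix strategy with weights $m_s\eta$. The deposit is chosen so that \eqref{eq:c} holds.

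\subsection{Adding up the accounts}

The investor covers the floors with the risk-free asset and pays out each account on its date. For $i=0,1,2$ put
\begin{equation}\label{eq:strategy}
V_i(t)=F_i(t)+\int_{[t,T]}X_s(t)\,\nu_i(ds),\qquad
\theta_i(t)=\eta\int_{[t,T]}m_sX_s(t)\,\nu_i(ds),
\end{equation}
and let $c_0(t)=c_1(t)=\bar c(t)+X_t(t)$ and $c_2=0$. The capital needed at time $0$ is
\[
k_i(\lambda)=V_i(0)=F_i(0)+\int w_s(\lambda)\,\nu_i(ds).
\]

\begin{lemma}\label{lem:feasible}
The strategy $(\theta_i,c_i)$ is admissible in Problem $i$ for the initial capital $k_i(\lambda)$. Its wealth is $V_i$, its surplus is $X_s(s)$ for $\nu_i$-a.e.\ $s$, and its expected utility $J_i^\lambda$ is finite.
\end{lemma}

\begin{lemma}\label{lem:optimal}
Every strategy that is admissible in Problem $i$ for an initial capital $v$ satisfies
\begin{equation}\label{eq:key}
J_i\le J_i^\lambda+\lambda\,(v-k_i(\lambda)).
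\end{equation}
Equality holds if and only if $v=k_i(\lambda)$ and the strategy is $(\theta_i,c_i)$.
\end{lemma}

\subsection{Optimal choice of the deposits}

It remains to choose $\lambda$ so that $k_0(\lambda)=v_0$. To state the result in the form of \citet{LSZ2019}, define
\[
\chi(s)=(1-b(s))\left((1-\hat b)^{1-\hat b}\,\frac{\hat a\,e^{(\beta-b(s)\rho_s)s}}{a(s)\,e^{(\beta-\hat b\rho_T)T}}\right)^{\frac1{b(s)-1}},\qquad s<T .
\]

\begin{theorem}\label{thm:main}
Let the assumptions of Section~\ref{sec:model} hold.
\begin{enumerate}
\item[(i)] The equation
\begin{equation}\label{eq:split}
v_1-\int_0^T\chi(s)\big(v_0-v_1-F_2(0)\big)^{\frac{\hat b-1}{b(s)-1}}ds=F_1(0)
\end{equation}
has exactly one solution $v_1^\star$ in $(F_1(0),v_0-F_2(0))$. With $v_2^\star=v_0-v_1^\star$, the pair $(v_1^\star,v_2^\star)$ is the unique maximizer in
\[
\mathcal V_0(v_0)=\max\{\mathcal V_1(v_1)+\mathcal V_2(v_2):\ v_1+v_2=v_0,\ v_1\ge F_1(0),\ v_2\ge F_2(0)\}.
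\]
\item[(ii)] Put $x^\star=v_2^\star-F_2(0)$ and
\[
\lambda^\star=(1-\hat b)^{1-\hat b}\hat a\,e^{-(\beta-\hat b\rho_T)T}(x^\star)^{\hat b-1},\qquad
g(s,t)=\chi(s)\,e^{\kappa_st}(x^\star)^{\frac{\hat b-1}{b(s)-1}} .
\]
Problems 1 and 2 with capitals $v_1^\star$ and $v_2^\star$ have unique optimal strategies. Their wealth processes and controls are
\begin{align*}
V_1^\star(t)&=\int_t^Tg(s,t)Z(t)^{\frac1{b(s)-1}}ds+F_1(t),&
\theta_1^\star(t)&=\eta\,\frac{V_1^\star(t)-F_1(t)}{1-b(\tilde t)},\\
V_2^\star(t)&=x^\star e^{\kappa_Tt}Z(t)^{\frac1{\hat b-1}}+F_2(t),&
\theta_2^\star(t)&=\eta\,\frac{V_2^\star(t)-F_2(t)}{1-\hat b},
\end{align*}
together with $c_2^\star=0$ and
\[
c_1^\star(t)=g(t,t)Z(t)^{\frac1{b(t)-1}}+\bar c(t)
=(1-b(t))\Big(\lambda^\star\frac{e^{\beta t}}{a(t)}Z(t)\Big)^{\frac1{b(t)-1}}+\bar c(t).
\]
The controls are given for $t<T$, and $\tilde t\in(t,T)$ is any solution of
\begin{equation}\label{eq:mean}
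b(\tilde t)=1+\frac{\int_t^Tg(s,t)Z(t)^{\frac1{b(s)-1}}ds}{\int_t^T\frac1{b(s)-1}\,g(s,t)Z(t)^{\frac1{b(s)-1}}ds}.
\end{equation}
Such a solution exists.
\item[(iii)] Problem 0 with capital $v_0$ has the unique optimal strategy $\theta^\star=\theta_1^\star+\theta_2^\star$, $c^\star=c_1^\star$. Its wealth is $V^\star=V_1^\star+V_2^\star$, and $V^\star(T)=V_2^\star(T)$. Wherever $V^\star(t)\ne0$,
\[
\hat\pi^\star(t)=\eta\,\frac{\frac1{1-b(\tilde t)}\big(V_1^\star(t)-F_1(t)\big)+\frac1{1-\hat b}\big(V_2^\star(t)-F_2(t)\big)}{V^\star(t)} .
\]
The budget is used up: $\IE[\int_0^TZ(t)c^\star(t)\,dt+Z(T)V^\star(T)]=v_0+H(0)$.
\end{enumerate}
\end{theorem}

The formulas can be read off from the accounts. The term $g(s,t)Z(t)^{1/(b(s)-1)}$ is the current value of the account for date $s$. The multiple $1/(1-b(\tilde t))$ is the average of the multiples $m_s$ of the open consumption accounts, weighted by their values. If $b\equiv\hat b$, all multiples coincide and $\theta^\star=\eta(V^\star-F_0)/(1-\hat b)$ is a constant proportion portfolio insurance strategy.

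\begin{remark}\label{rem:fractions}
\citet{LSZ2019} use fractions with $\int_0^T\|\hat\pi\|^2dt<\infty$ a.s. Every such strategy is a strategy in our sense, with $\theta=\hat\pi V$. The optimal fraction $\hat\pi^\star$ is defined $\IP\otimes dt$-a.e., and it meets their condition if $F_0\ge0$ on $[0,T]$. If instead $F_0$ takes a negative value and $a,\bar c,y$ are bounded, then $\hat\pi^\star$ violates the condition. In general the integrability requirement must therefore be placed on the amounts.
\end{remark}

\section{Analysis of the proof: A comparison}
\label{sec:comparison}

Table~\ref{tab:steps} lists the steps of the original proof, of the general martingale method as presented in \citet[Sections 3.3, 3.6 and 3.8]{KS1998}, and of our proof.

\begin{table}[h]
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{|p{2.1cm}|X|X|X|}
\hline
& \citet{LSZ2019} & Martingale method & This article\\ \hline\hline
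Wealth & Conditional expectations, in each sub-problem & Conditional expectation of future payments & Sum of the accounts, by definition\\ \hline
Portfolio & It\^o expansion of wealth and matching of coefficients, in each sub-problem & Martingale representation, then a linear PDE for the explicit form & Sum of the holdings, feasible by linearity\\ \hline
Optimality & Two Lagrangians, then merging by derivatives of the value functions & Budget and tangent inequalities & The same two inequalities, once for all three problems\\ \hline
\end{tabularx}
\caption{Steps of the three proofs.}
\label{tab:steps}
\end{table}

The saving over the martingale method lies in the first two rows. They are replaced by integrating the equation of a geometric Brownian motion over its parameter $s$. From stochastic analysis we use only It\^o's formula, It\^o's isometry, and the elementary properties of continuous local martingales. The price is generality: the martingale method handles arbitrary utility functions and random coefficients, while our construction uses the power form of $u_s$ and the Black-Scholes dynamics.

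\section{Conclusion}
\label{sec:conclusion}

In the Black-Scholes model with deterministic income, the optimal strategy under age-dependent HARA preferences is a risk-free position for the floors plus one constant-mix account for each payment date. Linearity shows that this strategy is feasible, concavity shows that it is optimal, and one scalar equation fixes the deposits. It would be interesting to know how much of this description survives under investment constraints or unhedgeable income, where the accounts can no longer be managed independently.

\appendix

\section{Proofs}
\label{app:proofs}

We write $w_s$ for $w_s(\lambda)$ while $\lambda$ is fixed.

\subsection{The account for a single date}

\begin{proof}[Proof of Lemma~\ref{lem:account}]
Inserting the definition of $Z$ in \eqref{eq:account} gives
\[
X_s(t)=w_s\,e^{m_s\gamma'W(t)+(r+m_s\|\gamma\|^2-\frac12m_s^2\|\gamma\|^2)t},\qquad
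Z(t)X_s(t)=w_s\,e^{(m_s-1)\gamma'W(t)-\frac12(m_s-1)^2\|\gamma\|^2t}.
\]
The first process is the geometric Brownian motion \eqref{eq:a}, and the second has mean $w_s$. Since $\kappa_s=-m_sb_s\rho_s$, we also have $m_sX_s(s)=(\lambda e^{\beta s}Z(s)/a_s)^{-m_s}$, which is \eqref{eq:c}.
\end{proof}

\subsection{Adding up the accounts}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Since $m_s$ is bounded, $X_s(t)/w_s$ is bounded uniformly in $(s,t)$, both on each path and in $L^2(\IP)$. As $w_s$ is integrable, $V_i$ and $\theta_i$ are continuous adapted processes and $c_i$ is pathwise integrable.

For $i=2$, the wealth equation is \eqref{eq:a} with $s=T$, added to $dF_2=rF_2\,dt$. For $i=1$, stop each account on its date:
\begin{equation}\label{eq:stopped}
X_s(t\wedge s)=w_s+\int_0^t\mathbf 1_{\{\tau\le s\}}X_s(\tau)\big(r\,d\tau+m_s\gamma'(\gamma\,d\tau+dW(\tau))\big).
\end{equation}
Integrate over $s\in[0,T)$ and exchange the integrals. With $C=V_1-F_1$ and $\eta'\sigma=\gamma'$, this gives
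\[
C(t)+\int_0^tX_s(s)\,ds=C(0)+\int_0^trC\,d\tau+\int_0^t\theta_1'\sigma(\gamma\,d\tau+dW).
\]
Adding $dF_1=(rF_1-\bar c+y)\,dt$ yields \eqref{eq:wealth}. The case $i=0$ is the sum of the other two.

The exchange with $dW$ is the $L^2$ case of the stochastic Fubini theorem, and we include its standard proof. Let $\psi_s(\tau)=\mathbf 1_{\{\tau\le s\}}m_sX_s(\tau)$ and $I(\psi)=\int_0^t\psi\,\gamma'dW$. Equation \eqref{eq:stopped} provides a jointly measurable version of $I(\psi_s)$, and the norm of $\psi_s$ in $L^2(\IP\otimes d\tau)$ is at most a constant times $w_s$. Put $A=\int I(\psi_s)\,ds$ and $B=I(\int\psi_s\,ds)$. By It\^o's isometry and the ordinary Fubini theorem, each of $\IE[A^2]$, $\IE[AB]$ and $\IE[B^2]$ equals $\|\gamma\|^2\,\IE\int_0^t(\int\psi_s(\tau)\,ds)^2d\tau$. Hence $A=B$ a.s. Continuity in $t$ gives the wealth equation for all $t$ simultaneously.

By \eqref{eq:strategy}, the surplus is $X_s(s)>0$ for $\nu_i$-a.e.\ $s$, and $V_i+H\ge F_i+H\ge0$. Finally, \eqref{eq:c} gives $u_s(X_s(s))=\lambda Z(s)X_s(s)/b_s$. So by \eqref{eq:b},
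\[
\IE\int|u_s(X_s(s))|\,\nu_i(ds)=\lambda\int\frac{w_s}{|b_s|}\,\nu_i(ds)<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:optimal}]
Put $M(t)=Z(t)(V(t)+H(t))+\int_0^tZc\,ds\ge0$. Since $dH=(rH-y)\,dt$, the product rule gives
\[
dM=Z\big(\theta'\sigma-(V+H)\gamma'\big)dW .
\]
Thus $M$ is a non-negative local martingale, hence a supermartingale, and $\IE[M(T)]\le v+H(0)$. Discard from $M(T)$ the non-negative term $Z(T)V(T)$ if $i=1$, and the non-negative term $\int_0^TZc\,ds$ if $i=2$. Subtracting the cost of the floors, we obtain
\begin{equation}\label{eq:budget}
\IE\int Z(s)\xi_s\,\nu_i(ds)\le v-F_i(0).
\end{equation}
By concavity and \eqref{eq:c},
\begin{equation}\label{eq:tangent}
u_s(\xi_s)\le u_s(X_s(s))+\lambda Z(s)\big(\xi_s-X_s(s)\big).
\end{equation}
The right side is $\IP\otimes\nu_i$-integrable, so $J_i$ is well defined in $[-\infty,\infty)$. Integrating and using \eqref{eq:budget} and \eqref{eq:b} proves \eqref{eq:key}.

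By Lemma~\ref{lem:feasible}, $(\theta_i,c_i)$ attains equality. Conversely, equality in \eqref{eq:key} forces equality in \eqref{eq:budget} and a.e.\ in \eqref{eq:tangent}. Then $\xi_s=X_s(s)$ a.e.\ by strict concavity, $v=k_i(\lambda)$, the discarded term vanishes, and $M$ has constant mean. So $c=c_i$, $V(T)=V_i(T)$, and $M$ is a martingale. A martingale is determined by its terminal value, hence $V=V_i$. The martingale parts in \eqref{eq:wealth} then agree, which gives $\theta=\theta_i$.
\end{proof}

\subsection{Optimal choice of the deposits}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $w_s(\lambda)=w_s(1)\lambda^{-m_s}$, with $m_s$ in a compact subset of $(0,\infty)$. Therefore each $k_i$ is a continuous, strictly decreasing bijection from $(0,\infty)$ onto $(F_i(0),\infty)$. By Lemmas~\ref{lem:feasible} and~\ref{lem:optimal}, Problem $i$ with capital $v>F_i(0)$ has the unique optimal strategy $(\theta_i,c_i)$, taken at $\lambda=k_i^{-1}(v)$. For $v=F_i(0)$ no strategy is admissible, by \eqref{eq:budget}.

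Define $\lambda^\star$ by $k_0(\lambda^\star)=v_0$, and put $v_i^\star=k_i(\lambda^\star)$ for $i=1,2$. Since $\nu_0=\nu_1+\nu_2$, we have $v_1^\star+v_2^\star=v_0$, and the optimal controls, wealth and utility of Problem 0 are the sums of those of Problems 1 and 2. For any division $v_1+v_2=v_0$, Lemma~\ref{lem:optimal} gives
\[
\mathcal V_1(v_1)+\mathcal V_2(v_2)\le J_1^{\lambda^\star}+J_2^{\lambda^\star}+\lambda^\star(v_0-v_1^\star-v_2^\star)=\mathcal V_0(v_0),
\]
with equality exactly at $(v_1^\star,v_2^\star)$. The budget identity in (iii) follows from \eqref{eq:b} and $k_0(\lambda^\star)=v_0$.

It remains to translate the notation. Solving $x=w_T(\lambda)$ for $\lambda$ and inserting the result in \eqref{eq:account} gives
\[
\lambda=(1-\hat b)^{1-\hat b}\hat a\,e^{-(\beta-\hat b\rho_T)T}x^{\hat b-1},\qquad
w_s(\lambda)=\chi(s)\,x^{\frac{\hat b-1}{b(s)-1}}\quad(s<T).
\]
With $x=v_0-v_1-F_2(0)>0$, equation \eqref{eq:split} thus reads $k_0(\lambda)=v_0$, and its only solution is $v_1^\star$. At $\lambda=\lambda^\star$ we get $w_T=x^\star$ and $X_s(t)=g(s,t)Z(t)^{1/(b(s)-1)}$ for $s<T$. Since $b$ is continuous and $X_s(t)>0$, the mean value theorem provides $\tilde t\in(t,T)$ with
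\[
\int_t^Tm_sX_s(t)\,ds=\frac1{1-b(\tilde t)}\int_t^TX_s(t)\,ds ,
\]
which is \eqref{eq:mean}. The formulas in (ii) and (iii) are now those of \eqref{eq:account} and \eqref{eq:strategy}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:fractions}]
This remark is not used in the proof of the theorem. Wealth is continuous, so $\hat\pi V$ is pathwise square integrable whenever $\hat\pi$ is. For $t>0$, the cushion $V^\star(t)-F_0(t)$ is a positive, strictly decreasing function of the log-normal variable $Z(t)$, and it tends to $0$ as $Z(t)\to\infty$. Hence $\IP(V^\star(t)=0)=0$. If $F_0\ge0$, then $V^\star>0$ and $\hat\pi^\star$ is continuous.

Now let $F_0(t_0)<0$, where we may take $t_0>0$. With positive probability $V^\star(t_0)<0<V^\star(T)$, so $V^\star$ has a zero $\tau$. Suppose that $\hat\pi^\star$ is square integrable a.s. Variation of constants in \eqref{eq:wealth} gives $V^\star(t)=E(t)\big(v_0+\int_0^t(y-c^\star)E^{-1}ds\big)$ with a positive continuous process $E$. For bounded $a,\bar c,y$ the bracket is pathwise Lipschitz, so $|V^\star(t)|\le K|t-\tau|$ with a finite random $K$. But $\|\theta^\star(t)\|\ge\|\eta\|m_TX_T(t)$ is pathwise bounded away from zero. Hence $\hat\pi^\star=\theta^\star/V^\star$ is not square integrable near $\tau$, a contradiction.
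\end{proof}

\end{document}
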